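\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\les}{\lesssim}

\title{A short proof of the null limit of the robust CUSUM test\\ for dispersion change in diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Song (2020): under the null hypothesis, the CUSUM statistic of the trimmed squared residuals of a discretely observed diffusion converges in law to the supremum norm of a Brownian bridge. We use only that the function applied to the residuals is bounded, even and Lipschitz. Evenness makes the drift estimate negligible whatever its value, and one integration in the scale shows that the dispersion estimate need only be consistent. The proof therefore needs no convergence rates for the estimators, no ergodic theorem and no analysis of the corners of the trimming function, and it gives the theorem under weaker assumptions.
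\end{abstract}

\section{Introduction}

The dispersion parameter of a diffusion measures the size of its random fluctuations, and in financial models it represents volatility. Whether it stays constant over a discretely observed sample has been studied by De Gregorio and Iacus (2008), Song and Lee (2009), Lee (2011) and Tonaki et al.\ (2020), among others. A common tool is the CUSUM of squared residuals, which a few outliers can distort badly.

Song (2020) made this test robust by computing the residuals from the minimum density power divergence estimator (MDPDE) and trimming their squares. The main theorem of that paper states that the usual Brownian bridge limit is preserved. Its proof starts from the convergence rates of the MDPDE, which come from the asymptotic normality theorem of Lee and Song (2013). It then uses five lemmas, including an ergodic law of large numbers and a term-by-term expansion of the squared residuals. Finally, it sorts the observations according to the linear pieces of the trimming function, and counts those near a corner by the law of the iterated logarithm.

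We know of no other proof of the theorem. The closest arguments concern other models, and they also depend on rates. D\"urre and Fried (2019) treat bounded transformations of a mixing sequence. They assume $\sqrt n$-consistent location and scale estimators, and two derivatives of the transformation outside an exceptional set. Song (2025) obtains a shorter argument for conditionally heteroscedastic time series by rounding off the corner of the trimming function and assuming a $\sqrt n$-consistent estimator.

Our aim is to prove the original theorem directly, corners included. There are two steps: (i) a wrong drift parameter shifts a residual by $O(\sqrt{h_n})$, where $h_n$ is the sampling interval, but it shifts the mean of an even function of that residual by only $O(h_n)$, which is negligible; (ii) a wrong scale leaves the innovations i.i.d., and the CUSUM does not see their common mean. All that remains to be shown about the MDPDE is that its dispersion component is consistent, and we prove this too.

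The individual devices are known. The decomposition of the residuals and the comparison with an i.i.d.\ CUSUM follow Song (2020). That even functions of high-frequency increments are insensitive to the drift is familiar from the theory of power variations; see Barndorff-Nielsen et al.\ (2006) and Jacod (2008). Conditional centering combined with a finite grid of parameters is standard for residual empirical processes; see Bai (1994) and Koul (2002). Bounding a supremum by the integral of a derivative is the simplest Sobolev inequality; see Yoshida (2011) for such inequalities in inference for diffusions. Our contribution is to combine these devices so that neither the rates nor the corners enter the proof.

Section 2 states the results, Section 3 comments on their scope, and Section 4 contains the whole proof. Since the test is unchanged, we refer to Song (2020) for simulations and data analysis.

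\section{Main Result}

Let $X$ solve
\begin{equation}\label{model}
dX_t=a(X_t,\theta)\,dt+\sigma\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Wiener process, and suppose that $X$ is observed at $t_i=ih_n$, $0\le i\le n$. The parameter space $\Theta\subset\mathbb R^p\times[c,\infty)$, $c>0$, is bounded. The null hypothesis $H_0$ is that (\ref{model}) holds throughout with one value $(\theta_0,\sigma_0)\in\Theta$. An estimator $(\hat\theta_n,\hat\sigma_n)$ with values in $\Theta$ gives the residuals
\[
\hat Z_i=\frac{X_{t_i}-X_{t_{i-1}}-a(X_{t_{i-1}},\hat\theta_n)h_n}{\hat\sigma_n\sqrt{h_n}},\qquad 1\le i\le n .
\]

\subsection{CUSUM test based on an even function of the residuals}

For real numbers $x_1,\dots,x_n$, write
\[
N[x_i]=\frac1{\sqrt n}\max_{1\le k\le n}\Big|\sum_{i=1}^kx_i-\frac kn\sum_{i=1}^nx_i\Big| ,
\]
where $i$ is a dummy index. Given $g:\mathbb R\to\mathbb R$, put
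\[
T_n(g)=\frac{N[g(\hat Z_i)]}{\hat\tau_n},\qquad
\hat\tau_n^2=\frac1n\sum_{i=1}^ng^2(\hat Z_i)-\Big(\frac1n\sum_{i=1}^ng(\hat Z_i)\Big)^2,
\]
with $T_n(g)=0$ if $\hat\tau_n=0$. We use three conditions, in which $C>0$ is a constant. The first two keep their labels from Song (2020).
\begin{enumerate}
\item[\bf A1.] $|a(x,\theta_0)-a(y,\theta_0)|\le C|x-y|$ for all $x,y$.
\item[\bf A3.] Every moment of $|X_t|$ is bounded in $t\geq0$.
\item[\bf L.] $|a(x,\theta)-a(x,\theta')|\le C(1+|x|^C)|\theta-\theta'|$ for all $x$ and all $(\theta,\sigma),(\theta',\sigma')\in\Theta$.
\end{enumerate}
Let $W^o$ be a standard Brownian bridge.

\begin{thm}\label{T1}
Assume {\bf A1}, {\bf A3}, {\bf L} and $nh_n^2\to0$. Let $g$ be bounded, even, Lipschitz and not constant. Under $H_0$, for every $\Theta$-valued estimator with $\hat\sigma_n\stackrel{P}{\to}\sigma_0$,
\[
T_n(g)\stackrel{d}{\longrightarrow}\sup_{0\le t\le1}|W_t^o| .
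\]
\end{thm}

\subsection{The trimmed test with the MDPDE}

The MDPDE of Basu et al.\ (1998), in the form given for (\ref{model}) by Lee and Song (2013), is a measurable minimizer $(\hat\theta_n^\alpha,\hat\sigma_n^\alpha)$ over $\Theta$ of
\[
K_n(\theta,\sigma)=\frac1n\sum_{i=1}^n\rho\Big(\sigma,\ \frac{\{X_{t_i}-X_{t_{i-1}}-a(X_{t_{i-1}},\theta)h_n\}^2}{h_n}\Big),
\]
where
\[
\rho(\sigma,y)=
\begin{cases}
\sigma^{-\alpha}\big\{(1+\alpha)^{-1/2}-(1+1/\alpha)\,e^{-\alpha y/(2\sigma^2)}\big\},&\alpha>0,\\[2pt]
y/\sigma^2+\log\sigma^2,&\alpha=0 .
\end{cases}
\]
For $M>0$, the two trimming functions are
\[
f_{1,M}(x)=\min(x,M),\qquad f_{2,M}(x)=\max\{\min(x,2M-x),0\},\qquad x\ge0 .
\]
Song's statistic $T_{j,n}^\alpha$ is $T_n(g)$ with $g(z)=f_{j,M}(z^2)$ and with residuals computed from the MDPDE.

\begin{thm}\label{T2}
Assume {\bf A1}, {\bf A3}, {\bf L} and $nh_n^2\to0$, and let $\Theta$ be compact. Under $H_0$, for all $\alpha\ge0$, $M>0$ and $j=1,2$,
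\[
T_{j,n}^\alpha\stackrel{d}{\longrightarrow}\sup_{0\le t\le1}|W_t^o| .
\]
\end{thm}

\noindent{\bf Remark 1.} Theorem \ref{T2} contains the main theorem of Song (2020, Theorem 2.2), which draws the same conclusion from $nh_n^2\to0$, $nh_n\to\infty$ and eight conditions {\bf A1}--{\bf A8}. Indeed, {\bf A5} there makes $\Theta$ compact and convex, and {\bf A6} includes the bound $|\partial_\theta a(x,\theta)|\le C(1+|x|^C)$, so {\bf L} follows from the mean value theorem. We do not need ergodicity ({\bf A2}), the other derivatives of $a$ ({\bf A4}, {\bf A6}), an interior true parameter ({\bf A5}), identifiability of $\theta$ ({\bf A7}), a nonsingular information matrix ({\bf A8}), or $nh_n\to\infty$.

\medskip
\noindent{\bf Remark 2.} The function $g(z)=f_{j,M}^2(|z|)$ is also admissible in Theorem \ref{T1}. This gives the null limit of the test that trims the residuals before squaring them, which Song (2020, Remark 5) suggested without a limit theorem.

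\section{Concluding remarks}

The null limit of the trimmed CUSUM test comes from the symmetry of the Gaussian increments and from the invariance of the CUSUM under a common shift. The estimation method matters only through the consistency of $\hat\sigma_n$, so other robust estimators can be used without first deriving their rates. Like the original theorem, our results concern uncontaminated observations under $H_0$. They do not address how the choice of estimator affects power or finite-sample behavior in the presence of outliers.

\section{Proofs}

Throughout, $H_0$, {\bf A1}, {\bf A3} and {\bf L} hold, $nh_n^2\to0$, $g$ is as in Theorem \ref{T1}, and $n$ is so large that $h:=h_n\le1$. We write $\|\cdot\|_r$ for the $L^r(P)$ norm, and $\les$ for inequality up to a constant depending only on the model, $g$, $\alpha$ and $r$.

Let $\F_i=\sigma(X_t,W_t:t\le t_i)$. The variable $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$ is standard normal and independent of $\F_{i-1}$. By (\ref{model}),
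\[
Y_i(\theta):=\frac{X_{t_i}-X_{t_{i-1}}-a(X_{t_{i-1}},\theta)h}{\sigma_0\sqrt h}=Z_i+b_i(\theta)+e_i ,
\]
where
\[
b_i(\theta)=\frac{\sqrt h}{\sigma_0}\{a(X_{t_{i-1}},\theta_0)-a(X_{t_{i-1}},\theta)\},\qquad
e_i=\frac1{\sigma_0\sqrt h}\int_{t_{i-1}}^{t_i}\{a(X_t,\theta_0)-a(X_{t_{i-1}},\theta_0)\}\,dt .
\]
Thus $b_i(\theta)$ is $\F_{i-1}$-measurable, and $\hat Z_i=\hat s\,Y_i(\hat\theta_n)$ with $\hat s=\sigma_0/\hat\sigma_n\le\sigma_0/c$.

By {\bf L} and the boundedness of $\Theta$, a fixed multiple $B_i$ of $\sqrt h\,(1+|X_{t_{i-1}}|^C)$ satisfies $|b_i(\theta)|\le B_i$ and $|b_i(\theta)-b_i(\theta')|\le B_i|\theta-\theta'|$. In particular, $|Y_i(\theta)-Z_i|\le R_i:=B_i+|e_i|$ for all $\theta$. By {\bf A1} and {\bf A3}, $\|a(X_t,\theta_0)\|_2$ is bounded, so (\ref{model}) gives $\|X_t-X_{t_{i-1}}\|_2\les\sqrt h$ for $t\in[t_{i-1},t_i]$. Using {\bf A3} and {\bf A1} once more, we get, for every $r\ge2$,
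\begin{equation}\label{mom}
\|B_i\|_r\les\sqrt h,\qquad \|e_i\|_2\les h,\qquad \|R_i\|_2\les\sqrt h .
\end{equation}

The functional $N$ is a seminorm that vanishes on constant sequences, and
\begin{equation}\label{N1}
N[x_i]\le n^{-1/2}\sum_{i=1}^n|x_i| .
\end{equation}
For martingale differences $d_i$ and $r\ge2$, the inequalities of Doob and Burkholder (Hall and Heyde, 1980, Theorems 2.2 and 2.10), followed by that of Minkowski, give $\|\max_k|\sum_{i\le k}d_i|\,\|_r\les(\sum_i\|d_i\|_r^2)^{1/2}$. Hence every adapted sequence in $L^r$ satisfies
\begin{equation}\label{N2}
\big\|N[x_i-E(x_i\mid\F_{i-1})]\big\|_r\les\max_{i\le n}\|x_i\|_r .
\end{equation}

The first lemma removes the drift, uniformly over the parameter space.

\begin{lm}\label{L1}
For $u=(\theta,\sigma)\in\Theta$ and $s=\sigma_0/\sigma$, let $D_i(u)=g(s\{Z_i+b_i(\theta)\})-g(sZ_i)$. Then $E\sup_{u\in\Theta}N[D_i(u)]\to0$.
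\end{lm}

\begin{proof}
Let $\phi$ be the standard normal density. The function
\[
m_s(b)=Eg(s\{Z_1+b\})=\int g(sz)\phi(z-b)\,dz
\]
is smooth and even, so $m_s'(0)=0$, and $|m_s''|\le\sup|g|\int|\phi''|$. Therefore
\[
|E(D_i(u)\mid\F_{i-1})|=|m_s(b_i(\theta))-m_s(0)|\les B_i^2 .
\]
Since $g$ is Lipschitz and $\sigma\ge c$, we also have
\[
|D_i(u)|\les B_i,\qquad |D_i(u)-D_i(v)|\les(|Z_i|+B_i)|u-v| .
\]
Choose a set $\Theta_n\subset\Theta$ of $O(n^{p+1})$ points such that each $u\in\Theta$ is within $1/n$ of some $v\in\Theta_n$. Replacing $u$ by $v$, subtracting conditional means and using (\ref{N1}), we obtain
\[
\sup_{u\in\Theta}N[D_i(u)]\les\frac1{n^{3/2}}\sum_{i=1}^n(|Z_i|+B_i)+\frac1{\sqrt n}\sum_{i=1}^nB_i^2+\max_{v\in\Theta_n}V(v),
\]
where $V(v)=N[D_i(v)-E(D_i(v)\mid\F_{i-1})]$. By (\ref{mom}), the first two terms have means $O(n^{-1/2})$ and $O(\sqrt n\,h)$. By (\ref{mom}) and (\ref{N2}) with $r=4(p+1)$,
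\[
E\max_{v\in\Theta_n}V(v)\le\Big(\sum_{v\in\Theta_n}\|V(v)\|_r^r\Big)^{1/r}\les n^{(p+1)/r}\sqrt h=(nh^2)^{1/4}.
\]
All three bounds tend to zero.
\end{proof}

The second lemma removes the scale.

\begin{lm}\label{L2}
If $\hat s\stackrel{P}{\to}1$, then $N[g(\hat sZ_i)-g(Z_i)]\stackrel{P}{\to}0$.
\end{lm}

\begin{proof}
Being Lipschitz, $g$ is an indefinite integral of a bounded Borel function $g'$, and so $g(sz)-g(z)=\int_1^szg'(tz)\,dt$. Since $N$ is a seminorm, for $\delta>0$,
\[
\sup_{|s-1|\le\delta}N[g(sZ_i)-g(Z_i)]\le\int_{1-\delta}^{1+\delta}N[Z_ig'(tZ_i)]\,dt .
\]
For fixed $t$, the variables $Z_ig'(tZ_i)$ are i.i.d., and subtracting their common mean does not change $N$. Thus (\ref{N2}) with $r=2$ gives $EN[Z_ig'(tZ_i)]\les1$. By Fubini's theorem and Markov's inequality, for $\epsilon>0$,
\[
P\big(N[g(\hat sZ_i)-g(Z_i)]>\epsilon\big)\les P(|\hat s-1|>\delta)+\delta/\epsilon .
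\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

The last lemma is the only place where the MDPDE appears. Its consistency is known for ergodic diffusions (Lee and Song, 2013). We give the usual minimum contrast argument, which for $\hat\sigma_n^\alpha$ alone needs no ergodicity.

\begin{lm}\label{L3}
If $\Theta$ is compact, then $\hat\sigma_n^\alpha\stackrel{P}{\to}\sigma_0$ for every $\alpha\ge0$.
\end{lm}

\begin{proof}
Let $I\subset[c,\infty)$ be a compact interval with $\Theta\subset\mathbb R^p\times I$. On $I\times[0,\infty)$ we have $|\partial_y\rho|\les1$ and $|\rho|\les1+y$. As $K_n(\theta,\sigma)$ is the average of $\rho(\sigma,\sigma_0^2Y_i(\theta)^2)$, the first bound and (\ref{mom}) give
\[
\sup_{\Theta}\Big|K_n(\theta,\sigma)-\frac1n\sum_{i=1}^n\rho(\sigma,\sigma_0^2Z_i^2)\Big|\les\frac1n\sum_{i=1}^nR_i(2|Z_i|+R_i)=O_P(\sqrt h).
\]
Averages of i.i.d.\ continuous functions on a compact interval with an integrable envelope converge uniformly to their mean, almost surely (Jennrich, 1969, Theorem 2). Hence $\sup_\Theta|K_n(\theta,\sigma)-K(\sigma)|\stackrel{P}{\to}0$, where $K(\sigma)=E\rho(\sigma,\sigma_0^2Z_1^2)$ is continuous on $I$. Comparing the minimizer with $(\theta_0,\sigma_0)$ yields $K(\hat\sigma_n^\alpha)\le K(\sigma_0)+o_P(1)$.

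It thus suffices that $\sigma_0$ is the unique minimizer of $K$. For $\alpha=0$ this is clear from $K(\sigma)=\sigma_0^2/\sigma^2+\log\sigma^2$. For $\alpha>0$, let $\phi_\sigma$ be the centered normal density with variance $\sigma^2$. Then $(2\pi)^{-\alpha/2}K(\sigma)=\int\{\phi_\sigma^{1+\alpha}-(1+1/\alpha)\phi_\sigma^\alpha\phi_{\sigma_0}\}$, so
\[
K(\sigma)-K(\sigma_0)=\frac{(2\pi)^{\alpha/2}}{\alpha}\int\big\{\alpha\phi_\sigma^{1+\alpha}+\phi_{\sigma_0}^{1+\alpha}-(1+\alpha)\phi_\sigma^\alpha\phi_{\sigma_0}\big\},
\]
a multiple of the divergence of Basu et al.\ (1998). By the weighted arithmetic--geometric mean inequality, the integrand is nonnegative and vanishes only where $\phi_\sigma=\phi_{\sigma_0}$. The integral is therefore positive for $\sigma\ne\sigma_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Dropping $e_i$ from $\hat Z_i=\hat s\{Z_i+b_i(\hat\theta_n)+e_i\}$ changes $g(\hat Z_i)$ by at most a constant times $|e_i|$. By (\ref{N1}) and the triangle inequality,
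\[
\big|N[g(\hat Z_i)]-N[g(Z_i)]\big|\les\frac1{\sqrt n}\sum_{i=1}^n|e_i|+\sup_{u\in\Theta}N[D_i(u)]+N[g(\hat sZ_i)-g(Z_i)] .
\]
The first term has mean $O(\sqrt n\,h)=o(1)$ by (\ref{mom}), and the other two are $o_P(1)$ by Lemmas \ref{L1} and \ref{L2}.

Let $\tau^2=\operatorname{Var}g(Z_1)$, which is positive because $g$ is continuous and not constant. Donsker's theorem for the i.i.d.\ variables $g(Z_i)$ gives $N[g(Z_i)]\stackrel{d}{\to}\tau\sup_t|W_t^o|$. Finally,
\[
\frac1n\sum_{i=1}^n|\hat Z_i-Z_i|\le\frac{|\hat s-1|}n\sum_{i=1}^n|Z_i|+\frac{\hat s}n\sum_{i=1}^nR_i=o_P(1).
\]
Since $g$ and $g^2$ are Lipschitz, this and the law of large numbers give $\hat\tau_n^2\stackrel{P}{\to}\tau^2$. The result follows from Slutsky's lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Each $f_{j,M}$ is Lipschitz, equals the identity on $[0,M]$ and is constant on $[2M,\infty)$. Hence $g(z)=f_{j,M}(z^2)$ is bounded, even, Lipschitz and not constant. By Lemma \ref{L3}, Theorem \ref{T1} applies to the MDPDE.
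\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bai, J. (1994). Weak convergence of the sequential empirical processes of residuals in ARMA models. {\it Ann. Statist.} {\bf 22}, 2051--2061.
\item Barndorff-Nielsen, O. E., Graversen, S. E., Jacod, J., Podolskij, M. and Shephard, N. (2006). A central limit theorem for realised power and bipower variations of continuous semimartingales. In {\it From Stochastic Calculus to Mathematical Finance}, 33--68. Springer.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item De Gregorio, A. and Iacus, S. M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. {\it Comm. Statist. Theory Methods} {\bf 37}, 2342--2357.
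\item D\"urre, A. and Fried, R. (2019). Robust change point tests by bounded transformations. arXiv:1905.06201.
\item Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.
\item Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. {\it Stochastic Process. Appl.} {\bf 118}, 517--559.
\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Ann. Math. Statist.} {\bf 40}, 633--643.
\item Koul, H. L. (2002). {\it Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Springer.
\item Lee, S. (2011). Change point test for dispersion parameter based on discretely observed sample from SDE models. {\it Bull. Korean Math. Soc.} {\bf 48}, 839--845.
\item Lee, S. and Song, J. (2013). Minimum density power divergence estimator for diffusion processes. {\it Ann. Inst. Statist. Math.} {\bf 65}, 213--236.
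\item Song, J. (2020). Robust test for dispersion parameter change in discretely observed diffusion processes. {\it Comput. Statist. Data Anal.} {\bf 142}, 106832. Numbering as in arXiv:1906.12208.
\item Song, J. (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. arXiv:2512.12946.
\item Song, J. and Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. {\it Stat. Inference Stoch. Process.} {\bf 12}, 165--183.
\item Tonaki, Y., Kaino, Y. and Uchida, M. (2020). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\it Ann. Inst. Statist. Math.} {\bf 63}, 431--479.
\end{list}
\endgroup

\end{document}
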